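# The Detection Boundary of High-Dimensional Random Forests Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature significance test built on random forests residuals carries a bias of order $\sqrt{B_1B_2}$, where $B_1$ and $B_2$ are the mean squared errors of two forests. The FACT test controls this bias by shrinking its inference sample, and so gives up signals below that level. We determine how much of this loss is necessary under sufficient impurity decrease (SID), the condition behind the high-dimensional consistency of random forests. Let $B_1\le B_2$, and let $\lambda$ be the SID constant that the test may assume for the easier regression. Up to subpolynomial factors, the smallest detectable conditional covariance is
$$n^{-1/2}+\sqrt{B_1B_2}\,(B_1/B_2)^{-\frac12\log_2(1-\lambda)}.$$
With known constants, the root-$n$ exponent is attainable exactly when one of them is at least $1/2$. With unknown constants, no test improves on $\sqrt{B_1B_2}$, even if the features are uniform and both regressions are linear. A polynomial-time version of FACT attains this rate adaptively, because SID lets a fitted forest certify its own error.

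*Running title*: Detection boundary for random forests

## 1 Introduction

Random forests (Breiman, 2001) are widely used to decide which features matter. Their usual importance measures favor irrelevant features that are correlated with relevant ones (Strobl et al., 2008), which has prompted a search for formal tests. The natural null hypothesis is that the feature and the response are independent given the other features. Shah and Peters (2020) showed that this hypothesis cannot be tested without assumptions. They proposed the generalized covariance measure, which averages the product of two regression residuals.

Chi, Fan and Lv (2022) adapted that statistic to random forests in their FACT framework. Forests have polynomial consistency rates under the sufficient impurity decrease (SID) condition (Chi, Vossler, Fan and Lv, 2022; Syrgkanis and Zampetakis, 2020; Mazumder and Wang, 2023), but the rates $B_1,B_2$ of the two regressions can be very slow. FACT therefore computes each statistic on far fewer than $1/(B_1B_2)$ observations. This requires knowledge of the rates, and it guarantees power only above $\sqrt{B_1B_2}$. The basic question left open is whether a better test exists under SID.

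Existing theory points in both directions. The product $\sqrt{B_1B_2}$ is the remainder of double machine learning (Chernozhukov et al., 2018), and it is optimal if nothing is known beyond the two errors (Balakrishnan, Kennedy and Wasserman, 2023). That lower bound uses perturbations that need not satisfy SID. With structure, the product can often be beaten. This is known under smoothness (Robins et al., 2009), under approximate sparsity (Bradic et al., 2019), and in partial linear models with given function classes (Gu et al., 2026; Gu, 2026). On the other hand, valid inference in sparse models cannot adapt to unknown complexity (Cai and Guo, 2017; Bradic et al., 2019). This suggests that even the product might be out of reach when the rates are unknown.

We settle the question at the level of exponents. A regression has SID constant $\lambda$ if, in every cell, one split removes a fraction $\lambda$ of its variance. Put
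$$\gamma(\lambda)=-\log_2(1-\lambda),\qquad \phi(\lambda)=\frac{\gamma(\lambda)}{1+\gamma(\lambda)}.$$
Suppose the true constants are $\lambda_1^*\ge\lambda_2^*$, so that the consistency rates are $B_i=n^{-\phi(\lambda_i^*)}$. Table 1 gives the results.

| Nulls on which the test must be valid | Detection boundary |
|---|---|
| SID with the true constants | $n^{-1/2}+\sqrt{B_1B_2}\,(B_1/B_2)^{\gamma(\lambda_1^*)/2}$ |
| SID with constants $\lambda_i\le\lambda_i^*$ | $n^{-1/2}+\sqrt{B_1B_2}\,(B_1/B_2)^{\gamma(\lambda_1)/2}$ |
| SID with any fixed constants | $n^{-1/2}+\sqrt{B_1B_2}$ |

*Table 1: Smallest detectable conditional covariance, up to subpolynomial factors.*

The last row is the situation of a practitioner, and it shows that the loss accepted by FACT is necessary and sufficient. It persists in sparse linear models with uniform features. If the two regressions have $s_1$ and $s_2$ active features, the boundary is $n^{-1/2}+n^{-1/(2+s_1)-1/(2+s_2)}$. These lower bounds apply to all tests. We also show that the gains in the first two rows cannot be realized in polynomial time, unless noisy sparse parities are easy to learn.

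The proofs rest on three ideas. First, SID bounds the unobservable bias in a leaf by an observable impurity decrease. It thus plays the role that self-similarity plays for confidence bands (Giné and Nickl, 2010). Second, sequential forecasts can balance a residual over all cells at once, including cells too small for any tree to learn. Third, a confounder can be made to satisfy SID by adding a larger staircase function, and the staircase can be concealed by multiplying it by an unknown feature. Staircases appear in Abbe et al. (2021) and were related to SID by Tan, Klusowski and Balasubramanian (2024).

Section 2 sets up the model, Section 3 describes two tests, and Section 4 states the theory. The Supplementary Material contains the proofs.

## 2 High-dimensional random forests and impurity decrease

Let $X\in[-1,1]$ be the feature under test and $Y\in[-1,1]$ the response, after any bounded transformations. Let $Z\in\mathbb R^p$ collect the other features. Its distribution is arbitrary, and $\|\cdot\|$ is the corresponding $L^2$ norm. Define
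$$f(Z)=E(Y\mid Z),\qquad g(Z)=E(X\mid Z),\qquad \kappa=E[\{Y-f(Z)\}\{X-g(Z)\}].$$
The null hypothesis is $X\perp Y\mid Z$, which implies $\kappa=0$. As in FACT, $|\kappa|$ measures signal strength. We observe $2n$ i.i.d. copies of $(X,Y,Z)$, divided equally into a training sample and an inference sample $(X_i,Y_i,Z_i)_{i\le n}$.

A *cell* $t$ is a product of intervals. A *split* divides it into $t'=t\cap\{z_l\le c\}$ and $t''=t\setminus t'$. Let $P(t)=P(Z\in t)$ and $\mu(t)=E(Y\mid Z\in t)$, with $\mu(t)=0$ if $P(t)=0$. Set
$$V(t)=E[\{f(Z)-\mu(t)\}^2\mathbf 1_{Z\in t}],$$
$$I(t,t')=P(t')\{\mu(t')-\mu(t)\}^2+P(t'')\{\mu(t'')-\mu(t)\}^2=V(t)-V(t')-V(t''),$$
and let $I(t)$ be the supremum of $I(t,t')$ over splits. Hats denote the training-sample versions of $P,\mu$ and $I$. The CART split maximizes $\hat I(t,t')$. The same definitions apply to $g$, with $X$ in place of $Y$.

**Definition 1** (Chi, Vossler, Fan and Lv, 2022). A regression satisfies $\mathrm{SID}(\lambda)$ if $I(t)\ge\lambda V(t)$ for every cell $t$.

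**Condition 1.** The function $f$ satisfies $\mathrm{SID}(\lambda_1)$ and $g$ satisfies $\mathrm{SID}(\lambda_2)$, where $0<\lambda_1,\lambda_2<1$.

**Condition 2.** For a constant $K_0\ge 1$, we have $n\le p\le n^{K_0}$.

Write $\mathcal P(\lambda_1,\lambda_2)$ for the laws satisfying Condition 1, and $\mathcal N(\lambda_1,\lambda_2)$ for the null laws among them. The requirement $p\ge n$ is used only in lower bounds.

Let $\mathcal C_k$ consist of the intersections of at most $k$ half-spaces $\{z_l\le c\}$ or $\{z_l>c\}$. For $0<\delta<1$, put
$$D=\lceil\log^2n\rceil,\qquad \tau=2\sqrt{\frac{(D+2)\log(12np)+\log(8/\delta)}{n}},\qquad \Lambda=(2D+1)\log(4np).$$
All trees are fitted on the training sample, have depth at most $D$, and take values in $[-1,1]$.

## 3 Certified tests for random forests inference

### 3.1 The certified FACT algorithm

For a tree $\hat f$ with value $\hat f(t)$ on leaf $t$, define its *certificate*
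$$\hat B_1=\sum_{\text{leaves }t}\Big[\lambda_1^{-1}\big\{\hat I(t)^{1/2}+8\tau\big\}^2+\big\{\hat P(t)^{1/2}|\hat\mu(t)-\hat f(t)|+5\tau\big\}^2\Big].\tag{1}$$
For a forest, let $\hat B_1^{1/2}$ be the average of the square roots of its trees' certificates. Define $\hat B_2$ for $\hat g$ in the same way, using $\lambda_2$.

**Proposition 1.** *If $f$ satisfies $\mathrm{SID}(\lambda_1)$, then with probability at least $1-\delta$, every forest $\hat f$ satisfies $\|f-\hat f\|^2\le\hat B_1$.*

The statement is simultaneous over forests, so it covers any row subsampling, column subsampling or tuning.

**Algorithm 1 (certified FACT).** The inputs are $\lambda_1,\lambda_2,\delta$.

1. Fit forests $\hat f,\hat g$ and compute $\hat B_1,\hat B_2$.
2. Compute $\hat\kappa=n^{-1}\sum_i\{Y_i-\hat f(Z_i)\}\{X_i-\hat g(Z_i)\}$.
3. Reject if $|\hat\kappa|>\hat r$, where $\hat r=\{32\log(2/\delta)/n\}^{1/2}+(\hat B_1\hat B_2)^{1/2}$.

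For power we use a classical stopping rule (Breiman et al., 1984). The *stopped tree* applies the CART split to a node $t$ exactly when its depth is below $D$ and $\hat I(t)^{1/2}>16D\tau$. Its leaf values are sample means. It does not depend on any SID constant.

**Proposition 2.** *Assume Condition 2 and $\log(1/\delta)=O(\log n)$, and let $f$ satisfy $\mathrm{SID}(\lambda^*)$ for a fixed $\lambda^*\in(0,1)$. For large $n$, with probability at least $1-\delta$, the number $M$ of leaves and the certificate of the stopped tree satisfy*
$$M\le Cn^{1-\phi(\lambda^*)},\qquad \hat B_1\le C\lambda_1^{-1}Mn^{-1}\log^7n .$$
*If $Z$ is uniform on $[-1,1]^p$ and $f$ is a fixed linear function with $s\ge1$ active coordinates, then also $M\le Cn^{s/(2+s)}$. The constant $C$ does not depend on $\lambda_1$.*

Mazumder and Wang (2023) obtained the exponent $\phi$ for features with a bounded density, using a depth chosen from $\lambda^*$. Here the rate is both attained and certified without knowing $\lambda^*$.

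### 3.2 Power enhancement by sequential balancing

The bias of $\hat\kappa$ is $E[(f-\hat f)(g-\hat g)]$. Under SID, $f-\hat f$ is approximated by deeper trees. We cannot learn those trees, but we can make the residual of $X$ nearly orthogonal to all of them. Balancing of this kind is used by Athey, Imbens and Wager (2018), Gu et al. (2026) and Gu (2026).

We balance sequentially, by defensive forecasting (Vovk, Takemura and Shafer, 2005; Chernov et al., 2010). The forecast of $X_i$ never uses $X_i$, and so no model for the conditional covariance is needed.

**Algorithm 2 (balanced FACT).** The inputs are $\lambda_1,\lambda_2,\delta$.

1. Fit single trees $\hat f,\hat g$ and compute $\hat B_1,\hat B_2$. Let $M$ be the number of leaves of $\hat f$.
2. For each distinct nonempty set $A=\{i:Z_i\in t\}$ with $t\in\mathcal C_{2D}$, create two bettors with stakes $\theta_i=\pm(2\Lambda/|A|)^{1/2}\mathbf 1_{i\in A}$. Add one bettor whose stake against a forecast $q$ is $\theta_i=\hat g(Z_i)-q$. Each bettor starts with capital one.
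3. In round $i=1,\dots,n$, a forecast $q$ and an outcome $x$ multiply each capital by $\exp\{\theta_i(x-q)-\theta_i^2/2\}$. Call the resulting total $\Phi_i(x,q)$. Let $q_i$ be the smallest $q\in[-1,1]$ with $\Phi_i(1,q)\le\Phi_i(-1,q)$, or $q_i=1$ if there is none. Update the capitals with $(x,q)=(X_i,q_i)$.
4. With $e_k=\{(1-\lambda_1)^k\hat B_1\}^{1/2}$, compute
$$\tilde\kappa=\frac1n\sum_i\{Y_i-\hat f(Z_i)\}(X_i-q_i),$$
$$\tilde r=\frac6{\sqrt n}+\min_{0\le K\le D}\Bigg\{\sum_{k=0}^{K-1}e_k\sqrt{\frac{2^{k+2}M\Lambda}{n}}+e_K\sqrt{\hat B_2+\frac{2\Lambda}n}\Bigg\}.\tag{2}$$
5. Repeat with $X$ and $Y$ exchanged. Reject if $|\tilde\kappa|>\tilde r/\delta$ in either run.

**Proposition 3.** *For every realization of the data and every set $A$ in Step 2,*
$$\Big|\sum_{i\in A}(X_i-q_i)\Big|\le\sqrt{2\Lambda|A|},\qquad \sum_i(X_i-q_i)^2\le\sum_i\{X_i-\hat g(Z_i)\}^2+2\Lambda.\tag{3}$$

## 4 Size, power and optimality

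### 4.1 Analysis under the null hypothesis

**Theorem 1.** *Assume Condition 1 and $n\ge2$. Then $|\hat\kappa-\kappa|\le\hat r$ with probability at least $1-3\delta$. With probability at least $1-4\delta$, both runs of Algorithm 2 satisfy $|\tilde\kappa-\kappa|\le\tilde r/\delta$. In particular, the two tests have sizes at most $3\delta$ and $4\delta$ on $\mathcal N(\lambda_1,\lambda_2)$.*

The radius $\hat r$ depends only logarithmically on $\delta$. A Bonferroni correction over all features therefore leaves its rate unchanged.

### 4.2 Power analysis and the detection boundary

From now on both algorithms use stopped trees and $\delta=1/\log n$. The problem is symmetric in $X$ and $Y$, so the ordering below loses no generality.

**Theorem 2.** *Assume Condition 2. Fix $0<\lambda_i\le\lambda_i^*<1$ with $\lambda_1^*\ge\lambda_2^*$. Put $B_i=n^{-\phi(\lambda_i^*)}$ and*
$$\rho_n=n^{-1/2}+\sqrt{B_1B_2}\,(B_1/B_2)^{\gamma(\lambda_1)/2}.$$

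*(a) The size of Algorithm 2 on $\mathcal N(\lambda_1,\lambda_2)$ tends to zero. Its power tends to one uniformly over laws in $\mathcal P(\lambda_1^*,\lambda_2^*)$ with $|\kappa|\ge\rho_n\log^9n$.*

*(b) For every $\zeta>0$ and all large $n$, there is a law in $\mathcal P(\lambda_1^*,\lambda_2^*)$ with $\kappa\ge n^{-\zeta}\rho_n$ at which the power of every test is at most its size on $\mathcal N(\lambda_1,\lambda_2)$ plus $o(1)$. This remains true if $Z$ is known to be uniform on $\{-1,1\}^p$.*

One test attains the boundary for all $(\lambda_1^*,\lambda_2^*)$ at once. When $\lambda_i=\lambda_i^*$, the boundary is of order $n^{-r}$, where
$$r=\min\Big\{\frac12,\ \frac{\gamma(\lambda_1^*)+\gamma(\lambda_2^*)}{2\{1+\gamma(\lambda_2^*)\}}\Big\}.$$
Hence $r=1/2$ if and only if $\lambda_1^*\ge1/2$. The product $\sqrt{B_1B_2}$ reaches the same exponent only if $\gamma(\lambda_1^*)\gamma(\lambda_2^*)\ge1$.

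### 4.3 Inference with unknown SID constants

Say that a sequence of tests has *level $\alpha$ under SID* if, for every fixed $\lambda>0$, its size on $\mathcal N(\lambda,\lambda)$ is at most $\alpha+o(1)$.

**Theorem 3.** *Assume Condition 2, and consider either of the following classes of alternatives.*

1. *$\mathcal A=\mathcal P(\lambda_1^*,\lambda_2^*)$, with $B_i=n^{-\phi(\lambda_i^*)}$.*
2. *$\mathcal A$ consists of all laws with $Z$ uniform on $[-1,1]^p$, $f=f_0$ and $g=g_0$. Here $f_0,g_0$ are fixed linear functions, bounded by $1/4$ in absolute value, with $s_1,s_2\ge1$ active coordinates, and $B_i=n^{-2/(2+s_i)}$.*

*Let $\rho_n^\circ=n^{-1/2}+\sqrt{B_1B_2}$. Algorithm 1 with $\lambda_1=\lambda_2=1/\log n$ runs in polynomial time and has level zero under SID. Its power tends to one uniformly over laws in $\mathcal A$ with $|\kappa|\ge\rho_n^\circ\log^9n$.*

*Conversely, let $\zeta>0$. Every sequence of tests with level $\alpha$ under SID has power at most $\alpha+o(1)$ at some law in $\mathcal A$ with $\kappa\ge n^{-\zeta}\rho_n^\circ$. In case 2, this holds even if the level is required only for uniform $Z$.*

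In case 2 the root-$n$ exponent is attainable if and only if $s_1s_2\le4$. Sparse linear regression would estimate $f_0$ and $g_0$ at nearly the parametric rate. Even so, no test that is valid under SID can use this to improve on the rate of CART-based FACT.

### 4.4 The computational cost of improving on FACT

Algorithm 2 uses a quasipolynomial number of bettors. The next result indicates that superpolynomial cost is unavoidable.

In the *noisy sparse parity problem* one observes pairs $(R,L)$. The vector $R$ is uniform on $\{-1,1\}^d$, and $L$ equals $\prod_{l\in S}R_l$ times an independent sign with known rational mean $\varrho\in(0,1)$. The task is to find the set $S$, of size $k$, with probability at least $2/3$. The best known algorithms take time $d^{\Theta(k)}$ (Valiant, 2015), and learning juntas reduces to this problem (Feldman et al., 2009).

**Theorem 4.** *Fix $\lambda_1^*,\lambda_2^*\in(0,1)$ and $\zeta>0$, and put $B_i=n^{-\phi(\lambda_i^*)}$. Let $p=n^{K_0}$ for a positive integer $K_0$. Suppose that, for all large $n$, a randomized polynomial-time test has size at most $1/3$ on $\mathcal N(\lambda_1^*,\lambda_2^*)$ and power at least $2/3$ at all laws in $\mathcal P(\lambda_1^*,\lambda_2^*)$ with $|\kappa|\ge n^{-\zeta}\sqrt{B_1B_2}$. Then there is a constant $C$ such that, for every $k$ and $\varrho$, noisy sparse parities can be learned in time $O_{k,\varrho}(d^C)$.*

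These results concern exponents. We have not optimized constants or logarithms, and we make no claim about numerical performance. The model does not require additive errors independent of the features. If the features are restricted to be uniform on a solid cube, Theorem 3 settles linear alternatives, but we do not determine the worst-case exponent as a function of $\lambda_1^*,\lambda_2^*$.

## References

- Abbe, E., Boix-Adserà, E., Brennan, M., Bresler, G. and Nagaraj, D. (2021). The staircase property: how hierarchical structure can guide deep learning. *NeurIPS*.
- Athey, S., Imbens, G. and Wager, S. (2018). Approximate residual balancing. *J. R. Stat. Soc. B* 80.
- Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Binev, P., Cohen, A., Dahmen, W., DeVore, R. and Temlyakov, V. (2005). Universal algorithms for learning theory, part I. *J. Mach. Learn. Res.* 6.
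- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- Bradic, J., Chernozhukov, V., Newey, W. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.
- Breiman, L. (2001). Random forests. *Mach. Learn.* 45.
- Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.
- Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.
- Chernov, A., Kalnishkan, Y., Zhdanov, F. and Vovk, V. (2010). Supermartingales in prediction with expert advice. *Theoret. Comput. Sci.* 411.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.
- Chi, C.-M., Fan, Y. and Lv, J. (2022). FACT: high-dimensional random forests inference. arXiv:2207.01678.
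- Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Ann. Statist.* 50.
- Feldman, V., Gopalan, P., Khot, S. and Ponnuswami, A. (2009). On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.* 39.
- Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.* 38.
- Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
- Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
- Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Mazumder, R. and Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
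- Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.
- Strobl, C., Boulesteix, A.-L., Kneib, T., Augustin, T. and Zeileis, A. (2008). Conditional variable importance for random forests. *BMC Bioinformatics* 9.
- Syrgkanis, V. and Zampetakis, M. (2020). Estimation and inference with trees and forests in high dimensions. *COLT*.
- Tan, Y. S., Klusowski, J. and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.
- Valiant, G. (2015). Finding correlations in subquadratic time. *J. ACM* 62.
- Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

---

# Supplementary Material

Section A proves the theorems. Section B proves the propositions and Lemmas 1–4, without using Section A. The constants $c,C>0$ may change between occurrences and do not depend on $n$.

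In the lower bounds, $\omega=1/\lceil\log_2 n\rceil$, $N=\lfloor p/4\rfloor$ and $[N]=\{1,\dots,N\}$. For $0<c<1$, define the staircase
$$\sigma_c(u_1,\dots,u_K)=\frac{1-c}4\sum_{k=1}^Kc^ku_k,\qquad u\in\{-1,1\}^K .$$
It is bounded by $1/4$ in absolute value. Given the law of $Z$, the *null law with regressions $f,g$* makes $Y$ and $X$ conditionally independent signs with means $f(Z)$ and $g(Z)$. A coordinate is *free* in a cell if it is not almost surely constant there.

## A Proofs of Theorems 1–4

### A.1 Proof of Theorem 1

By Proposition 1, with probability at least $1-2\delta$ we have $\|f-\hat f\|^2\le\hat B_1$ and $\|g-\hat g\|^2\le\hat B_2$. Condition on a training sample and fitted forests with this property.

The summands of $\hat\kappa$ are i.i.d., lie in $[-4,4]$, and have mean $\kappa+E[(f-\hat f)(g-\hat g)]$. The Cauchy–Schwarz and Hoeffding inequalities give the first claim.

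For the second, fix $0<\lambda'<\lambda_1$ and $0\le K\le D$. Start from the leaves of $\hat f$ and refine $K$ times. At each step, give every cell a split with $I(t,t')\ge\lambda'V(t)$. The $k$th partition has at most $2^kM$ cells, all in $\mathcal C_{2D}$, and it does not depend on the inference sample.

Let $f^{(0)}=\hat f$. For $k\ge1$, let $f^{(k)}$ be the projection of $f$ onto the functions constant on the cells of the $k$th partition. Then $f^{(k+1)}-f^{(k)}$ is a projection of $f-f^{(k)}$, so
$$\|f^{(k+1)}-f^{(k)}\|^2\le\|f-f^{(k)}\|^2\le(1-\lambda')^k\hat B_1.\tag{A.1}$$

Put $u_i=Y_i-f(Z_i)$, $\xi_i=X_i-g(Z_i)$ and $w_i=g(Z_i)-q_i$. Then
$$\begin{aligned}\tilde\kappa-\kappa={}&\frac1n\sum_i(u_i\xi_i-\kappa)+\frac1n\sum_iu_iw_i+\frac1n\sum_i(f-f^{(K)})(Z_i)\,\xi_i\\&+\frac1n\sum_i(f-f^{(K)})(Z_i)\,w_i+\sum_{k<K}\frac1n\sum_i(f^{(k+1)}-f^{(k)})(Z_i)(X_i-q_i).\end{aligned}$$
Given $Z_1,\dots,Z_n$ and $(X_l,Y_l)_{l<i}$, the forecast $q_i$ is fixed, while $u_i$ and $\xi_i$ have mean zero and variance at most one. Each of the first three terms is therefore an average of uncorrelated centered variables with second moments at most four. Their expected absolute values sum to at most $6/\sqrt n$.

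Taking expectations in the second inequality of (3) gives $n^{-1}\sum_iEw_i^2\le\hat B_2+2\Lambda/n$. By Cauchy–Schwarz, the fourth term has expected absolute value at most $\|f-f^{(K)}\|(\hat B_2+2\Lambda/n)^{1/2}$.

Finally, let $h$ be constant on each cell of a partition into $m$ members of $\mathcal C_{2D}$. Applying the first inequality of (3) cell by cell, and then Cauchy–Schwarz, gives
$$\Big|\sum_ih(Z_i)(X_i-q_i)\Big|\le\Big\{2\Lambda m\sum_ih(Z_i)^2\Big\}^{1/2}.$$
So the $k$th summand of the last term has expected absolute value at most $(2^{k+2}M\Lambda/n)^{1/2}\|f^{(k+1)}-f^{(k)}\|$.

Insert (A.1), let $\lambda'\uparrow\lambda_1$, and minimize over $K$. This yields $E|\tilde\kappa-\kappa|\le\tilde r$. Markov's inequality, applied to each run, completes the proof. ∎

### A.2 Proof of Theorem 2

**Part (a).** The size bound is Theorem 1. Under $\mathcal P(\lambda_1^*,\lambda_2^*)$, Proposition 2 gives $M\le CnB_1$ and $\hat B_i\le CB_i\log^7n$ with probability tending to one.

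Write $\gamma=\gamma(\lambda_1)$ and take $K=\lfloor\log_2(B_2/B_1)\rfloor$ in (2). Since $\Lambda=O(\log^3n)$ and $K=O(\log n)$,
$$\begin{aligned}\tilde r&\le\frac6{\sqrt n}+CB_1\log^5n\sum_{k<K}2^{k(1-\gamma)/2}+C2^{-K\gamma/2}\sqrt{B_1B_2}\,\log^7n\\&\le C(\rho_n+B_1)\log^7n .\end{aligned}$$
If $\gamma\le1$, then $B_1$ is at most the second term of $\rho_n$. If $\gamma>1$, then $\phi(\lambda_1^*)>1/2$ and $B_1\le n^{-1/2}$. Thus $\tilde r/\delta\le C\rho_n\log^8n$. On the coverage event of Theorem 1, the test rejects whenever $|\kappa|>2\tilde r/\delta$.

**Part (b).** It suffices to treat the two terms of $\rho_n$ separately.

For the term $n^{-1/2}$, take any $f,g$ bounded by $1/4$, for example $f=g=0$. Give the signs $(X,Y)$ the conditional probabilities $\{(1+xg)(1+yf)+\kappa xy\}/4$. The $\chi^2$ divergence of one observation from the null law $\kappa=0$ is $O(\kappa^2)$. The two samples are therefore indistinguishable when $\kappa=o(n^{-1/2})$. The second term takes four steps.

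*Step 1: the null laws.* For a small $\eta>0$, put
$$c_0=(1-\eta)\sqrt{1-\lambda_1},\qquad c_i=(1-\eta)\sqrt{1-\lambda_i^*}\quad(i=1,2).$$
Then $c_1\le\min(c_0,c_2)$. Let $K_i$ be the least integer with $2^{K_i}\ge nc_i^{2K_i}$, and let $m_i=2^{K_i}$. Then $K_1\le K_2$ and
$$c_i^{2K_i}\asymp m_i/n\asymp n^{-\phi(1-c_i^2)},\qquad m_i=o(N).\tag{A.2}$$

Let $Z$ be uniform on $\{-1,1\}^p$. Select disjoint blocks of coordinates $U$, $W$ and $T$, of sizes $K_2$, $N$ and $N$. Write $U=(U',U'')$, where $U'$ has $K_1$ coordinates. Set
$$a=\omega c_1^{K_1},\qquad a'=\omega^2a\,c_0^{K_2-K_1},\qquad b=\omega c_2^{K_2}.$$
For maps $\pi:\{-1,1\}^{K_1}\to[N]$ and $J:\{-1,1\}^{K_2}\to[N]$, let $P_{\pi,J}$ be the null law with regressions
$$\begin{aligned}f&=\sigma_{c_1}(U')+aW_{\pi(U')}\{1+\omega\sigma_{c_0}(U'')\}+a'T_{J(U)},\\ g&=\sigma_{c_2}(U)+bT_{J(U)}.\end{aligned}\tag{A.3}$$
The coordinate $T_{J(U)}$ is the confounder. The middle term of $f$ is there only to enforce SID.

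*Step 2: SID holds on every cell.* We bound the fraction of the variance of $f$ that remains after the best split. There are four cases.

1. Some coordinate of $U'$ is free. Since $f-\sigma_{c_1}(U')=o(c_1^{K_1})$, Lemma 3(a) gives a fraction $c_1^2+o(1)$.
2. The block $U'$ is fixed and $W_{\pi(U')}$ is free. Then $f$ is a constant plus $aW_{\pi(U')}+o(a)$. Splitting that coordinate leaves a fraction $o(1)$.
3. Both are fixed and some coordinate of $U''$ is free. Then $f$ is a constant plus $\pm a\omega\sigma_{c_0}(U'')+o(a\omega c_0^{K_2-K_1})$. Lemma 3(a) gives a fraction $c_0^2+o(1)$.
4. The block $U$ and $W_{\pi(U')}$ are fixed. Then $f$ depends on at most one free bit, and one split removes all its variance.

All the $o(\cdot)$ terms are uniform in the cell, $\pi$ and $J$. Since $c_1^2\le c_0^2<1-\lambda_1$, the function $f$ satisfies $\mathrm{SID}(\lambda_1)$ for large $n$. The arguments of cases 1 and 4, with $U$ in place of $U'$, show that $g$ satisfies $\mathrm{SID}(\lambda_2^*)$. Hence $P_{\pi,J}\in\mathcal N(\lambda_1,\lambda_2)$.

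*Step 3: the alternative.* Obtain $Q_J$ from $P_{\pi,J}$ by replacing the block $W$ with fresh independent signs. Obtain $Q$ from $Q_J$ by doing the same to $T$. The law $Q_J$ does not depend on $\pi$, and $Q$ depends on neither map. Under $Q$, the vector $Z$ is uniform and
$$E(Y\mid Z)=\sigma_{c_1}(U'),\qquad E(X\mid Z)=\sigma_{c_2}(U),\qquad \operatorname{Cov}(X,Y\mid Z)=a'b .$$
Lemma 3(a) gives $Q\in\mathcal P(\lambda_1^*,\lambda_2^*)$. Moreover,
$$\kappa(Q)=\omega^4c_1^{K_1}c_2^{K_2}(m_1/m_2)^{\gamma(1-c_0^2)/2}.$$
By (A.2) and continuity of $\gamma$ and $\phi$, this exceeds $n^{-\zeta}\sqrt{B_1B_2}(B_1/B_2)^{\gamma(\lambda_1)/2}$ if $\eta$ is small and $n$ is large.

*Step 4: indistinguishability.* Draw $\pi$ and $J$ independently and uniformly. The density of $P_{\pi,J}$ is proportional to $(1+xg)(1+yf)$, with $|f|,|g|\le1/2$.

Given everything outside the block $W$, the coordinate $W_{\pi(U')}$ has density $1+O(a)$ relative to a uniform sign, and $a\le\sqrt{m_1/n}$. Lemma 2, with groups indexed by $U'$, shows that $E_\pi P_{\pi,J}^{2n}$ is within $o(1)$ of $Q_J^{2n}$ in total variation, uniformly in $J$.

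Under $Q_J$, given everything outside the block $T$, the coordinate $T_{J(U)}$ has density $1+O(a'+b)=1+O(\sqrt{m_2/n})$. Lemma 2, with groups indexed by $U$, shows that $E_JQ_J^{2n}$ is within $o(1)$ of $Q^{2n}$.

Thus $Q^{2n}$ is within $o(1)$ of a mixture of null sampling laws, which proves (b). ∎

### A.3 Proof of Theorem 3

Each fixed $\lambda$ eventually exceeds $1/\log n$, so the level claim follows from Theorem 1. In both cases Proposition 2 gives $\hat B_i\le CB_i\log^8n$ with probability tending to one. Hence $\hat r\le C\rho_n^\circ\log^8n$, and the power claim follows from Theorem 1. The stopped trees have at most $n$ leaves, and each $\hat I(t)$ is a maximum over at most $np$ splits, so the running time is polynomial.

The converse in case 1 follows from Theorem 2(b), applied with $\zeta/2$ and with $\lambda_1=\lambda_2$ so small that $\gamma(\lambda_1)\le\zeta$. Indeed, $B_1/B_2\ge1/n$ then gives $\rho_n\ge n^{-\zeta/2}\rho_n^\circ$.

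In case 2, the term $n^{-1/2}$ is handled as in A.2. For the other term, assume $s_1\le s_2$.

*Step 1: the null laws.* Let $U'$ and $U$ be the active coordinates of $f_0$ and $g_0$. Let $U''$ consist of the coordinates of $U$ that are not in $U'$. Choose further disjoint blocks $W$ and $T$ of size $N$.

Put $h_i=1/\lceil n^{1/(2+s_i)}\rceil$. Divide the ranges of $U'$ and $U$ into cubes of sides $h_1$ and $h_2$, respectively. The numbers of cubes, $m_i=(2/h_i)^{s_i}$, satisfy $h_i^2\le m_i/n$ and $m_i=o(N)$. Also $h_1\le h_2$.

Let $d_1(U')$ and $d_2(U)$ be the sup-norm distances to the boundary of the containing cube. Let $\pi(U')$ and $J(U)$ be indices in $[N]$ that depend only on the containing cube. Fix $\eta\in(0,1)$, take $\psi$ from Lemma 4, and put $\Psi(U'')=\sum_k\psi(U''_k)$. With $G=d_2(U)T_{J(U)}$, consider the null law with uniform $Z$ and regressions
$$g=g_0+\omega G,$$
$$f=f_0+\omega d_1(U')\Big\{W_{\pi(U')}+\omega W_{\pi(U')}\Psi(U'')+\omega^2|W_{\pi(U')}|\,h_2^{\eta-1}G\Big\}.$$

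*Step 2: SID holds on every cell.* For fixed $T$, the function $G$ vanishes on cube boundaries, is 1-Lipschitz in $U$, and is bounded by $h_2$. Hence $h_2^{\eta-1}G$ is bounded by one and is $\eta$-Hölder in $U$ with constant two. Similarly, since $d_1\le h_2$, the function $f-f_0$ is $O(\omega)$-Lipschitz in $U'$ when the other coordinates are fixed.

Take a cell $t$ of positive volume and a point $z^0$ in it. Let $d^0$ be the value of $d_1$ at $z^0$. Let $W^0$ and $T^0$ be the coordinates that $\pi$ and $J$ select at $z^0$. Let $\Delta_1,\Delta_2,\Delta_3$ be the longest side lengths of $t$ in $U'$, $U''$ and $W^0$, with $\Delta_2=0$ if $U''$ is empty. Let $w$ be an endpoint of the $W^0$-side with the largest absolute value.

Make three successive replacements on $t$.

1. Freeze $U'$ at its value at $z^0$ in $f-f_0$. The error is $O(\omega\Delta_1)$.
2. Freeze $U''$ at its value at $z^0$ in $G$. The error is $O(\omega^3d^0|w|\Delta_2^\eta)$.
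3. Replace $W^0$ by $w$ in the last two terms in braces. The error is $O(\omega^2d^0\Delta_3)$.

The result is the additive function
$$F=f_0(U')+\omega d^0W^0+\omega^2d^0w\,\Psi(U'')+\text{const}\cdot T^0 .$$
It has at most $s_1+s_2+2$ univariate components, in distinct coordinates. Each is linear or a multiple of $\psi$. Let $\Theta$ be the largest oscillation of a component on $t$. By Lemma 4,
$$\Theta\ge c\max\{\Delta_1,\ \omega^2d^0|w|\Delta_2^\eta,\ \omega d^0\Delta_3\}.$$
Therefore $\sup_t|f-F|=O(\omega\Theta)$.

The coordinates are independent given $t$. A midpoint split of a linear component, or Lemma 4 for a multiple of $\psi$, thus gives a split with $|\operatorname{Cov}(F,\mathbf 1_{t'}\mid t)|\ge c\Theta$. For large $n$ the same holds for $f$, with a smaller $c$. Consequently
$$\frac{I(t,t')}{P(t)}=\frac{\operatorname{Cov}(f,\mathbf 1_{t'}\mid t)^2}{\operatorname{Var}(\mathbf 1_{t'}\mid t)}\ge c\Theta^2,\qquad \frac{V(t)}{P(t)}\le C\Theta^2 .$$
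So $f$ satisfies SID with a positive constant independent of $n$, $\pi$ and $J$. For $g$, freeze $U$ in $G$. This leaves a linear function, with an error of $O(\omega)$ times the longest $U$-side, and the same argument applies.

*Step 3: the alternative.* Varying $W_{\pi(U')}$ changes $f$ by $O(h_1)$. Varying $T_{J(U)}$ changes $f$ and $g$ by $O(h_2)$. Two applications of Lemma 2, as in Step 4 of A.2, show that the null mixture is within $o(1)$ of $Q^{2n}$. Here $Q$ is obtained by replacing $W$ and $T$ with fresh uniform variables.

Under $Q$ the regressions are $f_0$ and $g_0$. Since $E|W_1|=1/2$ and $ET_1^2=1/3$,
$$\kappa(Q)=\tfrac16\,\omega^4h_2^{\eta-1}E\{d_1(U')d_2(U)^2\}\ge c\,\omega^4h_1h_2^{1+\eta}.$$
The inequality holds because $P\{d_i<h_i/(8s_i)\}\le1/4$ for $i=1,2$. As $h_i\asymp\sqrt{B_i}$, choosing $\eta<\zeta$ completes the proof. ∎

### A.4 Proof of Theorem 4

Assume $\lambda_1^*\ge\lambda_2^*$. Given the parity dimension $d$, take $n=4d$. Choose rational $c_1\le c_2$ with $c_i$ slightly below $\sqrt{1-\lambda_i^*}$. Define $K_i,U,W,T,a,b,\pi,J$ as in A.2, but set $a'=\omega^2ac_1^k$. Reserve a further block $R$ of $d$ coordinates, and let $H=\prod_{l\in S}R_l$.

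*Step 1: the null laws.* Give $Z$ the density $1+\omega HT_{J(U)}$ relative to the uniform law on $\{-1,1\}^p$. Use $g$ from (A.3) and
$$f=\sigma_{c_1}(U')+aW_{\pi(U')}\{1+\omega\sigma_{c_1}(R_S)\}+a'H .$$
Under the uniform law, the four cases in A.2 apply with $R_S$ in place of $U''$ and $c_1$ in place of $c_0$. Lemma 3(b) transfers the bounds to the present law of $Z$. These null laws therefore lie in $\mathcal N(\lambda_1^*,\lambda_2^*)$ for large $n$.

By Lemma 2, after averaging over $\pi$ we may replace $W$ with fresh signs at a total variation cost of $o(1)$. Write $\sigma=\sigma_{c_1}(U')$. Given $(U,R)$, the pair $(T_{J(U)},Y)$ then equals $(v,y)$ with probability
$$\tfrac14(1+y\sigma+\omega a'vy)+\tfrac14H\{\omega v(1+y\sigma)+a'y\}.\tag{A.4}$$

*Step 2: simulation.* Draw $J$ once, uniformly. Convert each of $2n$ examples $(R,L)$ into an observation as follows.

1. Draw $U$ uniformly.
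2. Draw $(T_{J(U)},Y)$ from (A.4), with $H$ replaced by $L/\varrho$. The probabilities are nonnegative for large $n$.
3. Draw $X$ with mean $g$, and fill the remaining coordinates with fresh signs.

All probabilities are rational with polynomial bit length. The simulation therefore takes polynomial time and has negligible sampling error.

If $L$ is a noisy parity, then $E(L/\varrho\mid R)=H$. The output has the law found in Step 1, so the test rejects with probability at most $1/3+o(1)$.

If $L$ is instead an independent uniform sign, the second term of (A.4) disappears. Lemma 2 now lets us replace $T$ with fresh signs. The resulting law has uniform $Z$, regressions $\sigma_{c_1}(U')$ and $\sigma_{c_2}(U)$, and
$$\kappa=\omega a'b=\omega^5c_1^{k}\,c_1^{K_1}c_2^{K_2}.$$
By (A.2), one choice of $c_1,c_2$ makes this at least $n^{-\zeta}\sqrt{B_1B_2}$ for every fixed $k$ and all large $n$. The test then rejects with probability at least $2/3-o(1)$.

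*Step 3: recovering $S$.* For each $l\le d$, replace $R_l$ in every example with a fresh sign. The examples remain noisy parities if $l\notin S$. Their labels become independent uniform signs if $l\in S$. A majority vote over $O(\log d)$ independent runs of Step 2 distinguishes the two cases with error at most $1/(3d)$. The total time is polynomial in $d$, with an exponent that does not depend on $k$ or $\varrho$. ∎

## B Proofs of Propositions 1–3 and some key lemmas

### B.1 Proof of Proposition 1

For a tree,
$$\|f-\hat f\|^2=\sum_{\text{leaves }t}\big[V(t)+P(t)\{\mu(t)-\hat f(t)\}^2\big].$$
Use $V(t)\le I(t)/\lambda_1$. On the event of Lemma 1, the two terms are at most the corresponding terms of (1). Minkowski's inequality extends the bound to forests. ∎

### B.2 Proof of Proposition 2

Work on the event of Lemma 1, with $D\ge8$. A node $t$ that is split satisfies $I(t)^{1/2}\ge16D\tau-8\tau\ge8D\tau$. Its CART split satisfies $I(t,t')^{1/2}\ge I(t)^{1/2}-16\tau$. Hence
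$$V(t)\ge I(t)\ge1/n,\qquad I(t,t')\ge(1-4/D)I(t).\tag{B.1}$$

Write $\gamma=\gamma(\lambda^*)$, and let $v_k$ be the sum of $V(t)$ over nodes of depth $k$. Then $v_0\le1$ and $v_{k+1}\le(1-\lambda^*+4/D)v_k$. So $v_k\le C2^{-\gamma k}$ for $k\le D$.

We count nodes as in tree approximation by thresholding (Binev et al., 2005). By (B.1),
$$M\le1+\sum_{k\ge0}\min\{2^k,\ Cn2^{-\gamma k}\}\le Cn^{1/(1+\gamma)}=Cn^{1-\phi(\lambda^*)}.$$
Leaves of depth below $D$ have $\hat I(t)\le(16D\tau)^2$. Leaves of depth $D$ have $\hat I(t)\le2V(t)+128\tau^2$. Thus
$$\hat B_1\le C\lambda_1^{-1}(MD^2\tau^2+v_D).$$
The claimed bound follows from $D^2\tau^2=O(n^{-1}\log^7n)$ and $v_D=o(1/n)$.

Now let $f$ be linear and $Z$ uniform. In a cell, let $\ell_k$ be the $k$th side length times the absolute value of the $k$th coefficient, and let $\ell=\max_k\ell_k$. Then $V(t)=P(t)\sum_k\ell_k^2/12$. Splitting side $k$ at a fraction $x$ of its length gives $I(t,t')=P(t)x(1-x)\ell_k^2/4$. In particular, $\mathrm{SID}(3/(4s))$ holds.

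By (B.1), every chosen split has $x(1-x)\ell_k^2\ge\ell^2/8$. So it is in an active coordinate, with $x\in[1/8,7/8]$ and $\ell_k\ge\ell/\sqrt2$. By induction, the ratio of $\ell$ to the smallest active $\ell_k$ never exceeds the larger of 12 and its initial value.

It follows that $V(t)\le CP(t)^{1+2/s}$ at every node. By (B.1), every split node has $P(t)\ge cn^{-s/(2+s)}$. Each child has at least one eighth of its parent's probability, so $M\le Cn^{s/(2+s)}$. ∎

### B.3 Proof of Proposition 3

There are at most $2(4np)^{2D}+1\le e^\Lambda$ bettors. Let $\Phi$ be their total capital before round $i$. Hoeffding's lemma, applied to a sign with mean $q$, gives
$$\tfrac{1+q}2\,\Phi_i(1,q)+\tfrac{1-q}2\,\Phi_i(-1,q)\le\Phi\qquad(-1\le q\le1).$$
This implies $\Phi_i(\pm1,q_i)\le\Phi$ in each of three cases.

- If $q_i=-1$, then $\Phi_i(1,-1)\le\Phi_i(-1,-1)\le\Phi$.
- If no $q$ qualifies in Step 3, then $\Phi_i(-1,1)<\Phi_i(1,1)\le\Phi$.
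- Otherwise $\Phi_i(1,q_i)=\Phi_i(-1,q_i)$ by continuity, and the common value is at most $\Phi$.

Convexity in $x$ gives $\Phi_i(X_i,q_i)\le\Phi$. The total capital never increases, so each bettor's final log capital is at most $\Lambda$.

For the two bettors attached to $A$, this reads $\pm(2\Lambda/|A|)^{1/2}\sum_{i\in A}(X_i-q_i)-\Lambda\le\Lambda$. The last bettor's log capital is $\frac12\sum_i[(X_i-q_i)^2-\{X_i-\hat g(Z_i)\}^2]$. These are the two inequalities in (3). ∎

### B.4 Lemma 1 and its proof

**Lemma 1.** *With probability at least $1-\delta$, the following bounds hold simultaneously. For all $t\in\mathcal C_{D+1}$ and $v\in[-1,1]$,*
$$\big|\hat P(t)^{1/2}\{\hat\mu(t)-v\}-P(t)^{1/2}\{\mu(t)-v\}\big|\le5\tau.$$
*For every split of every $t\in\mathcal C_D$,*
$$\big|\hat I(t,t')^{1/2}-I(t,t')^{1/2}\big|\le8\tau.$$

*Proof.* We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). They state that, for a class of events with growth function $\mathbb S$, with probability at least $1-\delta$ every event $A$ in the class satisfies
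$$|\hat P(A)-P(A)|\le2\sqrt{\frac{\log\mathbb S(2n)+\log(8/\delta)}n}\,\sqrt{\max\{P(A),\hat P(A)\}} .$$
Apply this to intersections of at most $D+2$ coordinate half-spaces in $(z,y)$. For this class, $\mathbb S(2n)\le(12np)^{D+2}$.

Fix $t\in\mathcal C_{D+1}$, drop it from the notation, and put $m=\max(P,\hat P)$. Then $|\hat P-P|\le\tau\sqrt m$, and so $|\hat P^{1/2}-P^{1/2}|\le\tau$. The identity $Y=\int_0^1(\mathbf 1_{Y>u}-\mathbf 1_{Y\le-u})\,du$ gives $|\hat P\hat\mu-P\mu|\le2\tau\sqrt m$. Therefore
$$m|\hat\mu-\mu|\le|\hat P\hat\mu-P\mu|+|\hat P-P|\le3\tau\sqrt m .$$
The first quantity in the lemma is at most $\sqrt m\,|\hat\mu-\mu|+2|\hat P^{1/2}-P^{1/2}|\le5\tau$.

Next, $I(t,t')^{1/2}$ is the minimum over $v\in[-1,1]$ of the Euclidean norm of
$$\big(P(t')^{1/2}\{\mu(t')-v\},\ P(t'')^{1/2}\{\mu(t'')-v\}\big).$$
The same holds with hats. The two minima differ by at most $5\sqrt2\,\tau\le8\tau$. ∎

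### B.5 Lemma 2 and its proof

**Lemma 2.** *Let $O$ be a random element, and let the group label $\Gamma=\Gamma(O)$ be uniform on $[m]$. Given $O$, let $w$ have density $h(\cdot\mid O)$ relative to a probability measure $\nu$, with $|h-1|\le C\sqrt{m/n}$.*

*For $\pi:[m]\to[N]$, let $P_\pi$ be the law of $(O,W_1,\dots,W_N)$, where $W_{\pi(\Gamma)}=w$ and the other $W_l$ are independent draws from $\nu$. Let $P_0$ be the law in which all the $W_l$ are independent draws from $\nu$, independent of $O$. If $\pi$ is uniform and $m=o(N)$, then the total variation distance between $E_\pi P_\pi^{2n}$ and $P_0^{2n}$ tends to zero.*

*Proof.* We use the second moment method (Ingster and Suslina, 2003). Let $\pi'$ be an independent copy of $\pi$, and let $\Xi\sim\mathrm{Bin}(m,1/N)$ count the groups on which they agree. Distinct columns are independent under $P_0$, so
$$E_{P_0}\Big[\frac{dP_\pi}{dP_0}\frac{dP_{\pi'}}{dP_0}\Big]=1+E\Big[\mathbf 1_{\pi(\Gamma)=\pi'(\Gamma)}\int(h-1)^2d\nu\Big]\le1+\frac{C^2\Xi}n .$$
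Hence
$$1+\chi^2\big(E_\pi P_\pi^{2n},P_0^{2n}\big)\le Ee^{2C^2\Xi}\le\exp\big(me^{2C^2}/N\big)\to1.$$
Total variation is at most $\frac12\sqrt{\chi^2}$, which proves the claim. ∎

### B.6 Lemma 3 and its proof

**Lemma 3.** *(a) Let $Z$ be uniform on $\{-1,1\}^p$ and fix $c\in(0,1)$. Let $t$ be a cell in which some coordinate of $u=(u_1,\dots,u_K)$ is free. Suppose that on $t$ a function equals a constant plus $A\sigma_c(u)+e$, with $|e|\le\epsilon|A|c^K$. Then some split leaves at most a fraction $c^2+O_c(\epsilon)$ of its variance, as $\epsilon\to0$.*

*(b) If the law of $Z$ is multiplied by a density with values in $[1-\omega,1+\omega]$, the fraction left by any split grows by a factor of at most $(1+\omega)/(1-\omega)$.*

*Proof.* (a) Let $v$ be the conditional standard deviation of $A\sigma_c(u)$ on $t$, and let $u_k$ be the first free coordinate. Then $v\ge|A|(1-c)c^K/4$, so $|e|\le\epsilon'v$ with $\epsilon'=4\epsilon/(1-c)$.

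Since $\sum_{l\ge k}c^{2l}\le c^{2k}/(1-c^2)$, splitting $u_k$ leaves the staircase with a residual standard deviation of at most $cv$. By the triangle inequality, the full function has standard deviation at least $(1-\epsilon')v$ before the split, and residual standard deviation at most $(c+\epsilon')v$ after it.

(b) The quantity $V(t)=\min_vE[(f-v)^2\mathbf 1_t]$ changes by a factor in $[1-\omega,1+\omega]$. So do $V(t')$ and $V(t'')$. ∎

### B.7 Lemma 4 and its proof

**Lemma 4.** *For each $\eta\in(0,1)$ there are a bounded function $\psi$ and constants $c,C>0$ with the following property. Let $\xi$ be uniform on an interval of length $\Delta\in(0,2]$. Then the oscillation of $\psi$ on the interval lies in $[c\Delta^\eta,C\Delta^\eta]$, and $|\operatorname{Cov}\{\psi(\xi),\mathbf 1_{\xi\le x}\}|\ge c\Delta^\eta$ for some $x$.*

*Proof.* Take the Weierstrass function $\psi(x)=\sum_{k\ge0}\beta^{-\eta k}\cos(\beta^kx)$, with $\beta$ so large that
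$$\frac2{\beta^\eta-1}+\frac{4\pi}{\beta^{1-\eta}-1}\le\frac12 .$$
The oscillation is at most $\sum_k\beta^{-\eta k}\min(2,\beta^k\Delta)\le C\Delta^\eta$.

Let $k$ be the least integer with $4\pi\beta^{-k}\le\Delta$, so that $\beta^{-k}\asymp\Delta$. Take a window of length $4\pi\beta^{-k}$ inside the interval. It contains two intervals of length $2\pi\beta^{-k}/3$, one on which $\cos(\beta^kx)\ge1/2$ and one on which $\cos(\beta^kx)\le-1/2$.

By the choice of $\beta$, all other terms of $\psi$ together oscillate by at most $\beta^{-\eta k}/2$ on the window. So the values of $\psi$ on the first interval exceed those on the second by at least $\beta^{-\eta k}/2$. This gives the lower bound on the oscillation.

On one of the two intervals, $\psi-E\psi(\xi)$ has constant sign and absolute value at least $\beta^{-\eta k}/4$. The covariance of $\psi(\xi)$ with the indicator of that interval is thus at least $c\Delta^\eta$ in absolute value. That indicator is almost surely a difference of two indicators $\mathbf 1_{\xi\le x}$, and one of them carries at least half of the covariance. ∎
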